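# Optimal lower bounds on the directionality of signal transfer in high-order locking of weakly coupled neural circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Two identical gamma circuits locked with an asymmetric lag transfer signals in a preferred direction, and the mirror state transfers them the other way. Dumont and Gutkin found such states in the exact mean-field model of quadratic integrate-and-fire networks, and left open the case of unequal frequencies. We give conditions under which this flexibility is lost in $p:q$ locking of high order.

For every stable rhythm of the model, we describe the complex-time singularities closest to the real axis. From them we derive the high harmonics of the firing rate and of the macroscopic phase-resetting curve. Suppose that there is one such singularity per cycle, carried by a single complex voltage of one population, and that certain explicit coefficients are nonzero. Set the frequencies by rescaling time constants at fixed synaptic weights. Then, in the weak-coupling phase equation, high-order locking away from the edges of the locking range has one stable state, whose direction of transfer is the same for all delays.

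In $p:1$ locking, if the singularity of the slow circuit is pyramidal, time shifts pass from slow to fast at least $cp^2$ times better than in reverse. If it is interneuronal, the fast circuit dominates by a factor of at least $cp$. When $p$ and $q$ are both large, a circuit of the first kind dominates one of the second by at least $cp^2q$. We construct pyramidal-interneuronal circuits that attain all three rates.

## Author summary

Brain rhythms of equal frequency can reverse their direction of communication by changing their phase lag. We ask whether this remains possible when many cycles of one rhythm lock to a cycle of another. In a standard exact model of spiking circuits, with weak coupling and under non-degeneracy conditions, it does not: there is one stable state, and no conduction delay reverses its direction. Which circuit dominates depends on whether the pyramidal cells or the interneurons of the slow circuit fire the sharper volley.

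## Introduction

According to the communication through coherence hypothesis, phase relations between rhythms regulate the exchange of signals between brain areas [1]. Models support a flexible version of this idea, in which one anatomy has several locked states with different directions of transfer [2,3].

Dumont and Gutkin [4] studied this in the exact mean-field description of quadratic integrate-and-fire networks [5]. From the macroscopic phase-resetting curves (mPRCs) of pyramidal-interneuronal (PING) and interneuronal (ING) gamma, they derived a phase equation for two identical circuits. For suitable delays it has symmetry-broken states, in which a pulse to one circuit shifts the pair more than a pulse to the other. They named circuits with different frequencies as an open problem.

Cross-frequency locking in this class of models has since been computed numerically, for coupled inhibitory populations [6] and for periodically driven circuits [7]. The general theory goes back to Ermentrout [8]. Locking of high order depends on high harmonics of the waveform and of the PRC [9], and analyticity makes these exponentially small [10]. The phase response of a locked group can also be computed from its interaction functions [11,12], and may favor either leaders or followers [13].

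These results do not say which circuit dominates at high order. The influences in both directions are exponentially small, and they turn out to have the same exponential rate. The direction is decided by algebraic prefactors, which depend on the nature of the singularities in complex time. The link between such singularities and high frequencies is classical [14]. The difficulty is to prove which singularities a given orbit has. For the Lorenz system, for instance, Viswanath and Şahutoğlu construct singular solutions and pose their exhaustiveness as a question [15].

Here we determine the nearest singularities for every stable rhythm of the circuit of [4]. Under non-degeneracy conditions, this gives lower bounds on directionality that hold for all delays, and examples show that their exponents cannot be improved. We first present the circuit and its high harmonics, then the phase equation, the bounds and the examples. The proofs are collected in the Method section.

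## Results

### The Circuit and its Phase-Resetting Curve

A circuit contains pyramidal cells ($E$) and interneurons ($I$). For $\alpha,\beta\in\{E,I\}$, the firing rates, mean voltages and synaptic currents obey [4]

$$
\begin{aligned}
\tau_\alpha r_\alpha'&=\frac{\Delta_\alpha}{\pi\tau_\alpha}+2r_\alpha V_\alpha,\\
\tau_\alpha V_\alpha'&=V_\alpha^2+\eta_\alpha+\tau_\alpha(s_{\alpha E}-s_{\alpha I})-\pi^2\tau_\alpha^2r_\alpha^2,\\
\tau_s s_{\alpha\beta}'&=-s_{\alpha\beta}+J_{\alpha\beta}r_\beta .
\end{aligned}\tag{1}
$$

The time constants and heterogeneities $\Delta_\alpha$ are positive, $J_{\alpha\beta}\ge0$, and $\eta_\alpha$ includes the external drive. A *rhythm* is a linearly stable, nonconstant periodic orbit with positive rates.

Multiplying all time constants by $p$ replaces $r(t)$ by $r(t/p)/p$. We call this *slowing the circuit by $p$*. We use it to normalize every rhythm to period $2\pi$, and write $\hat F(n)=\frac1{2\pi}\int_0^{2\pi}F(t)e^{-int}dt$.

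The mPRC $Z$ is the normalized periodic solution of the adjoint equation. A distant circuit acts by adding $\varepsilon G_\alpha$ times its delayed pyramidal rate to the right side of the equation for $s_{\alpha E}$. Here $G_E,G_I\ge0$ are not both zero. The phase sensitivity to this projection is

$$K=\frac{G_EZ_{s_{EE}}+G_IZ_{s_{IE}}}{\tau_s}.$$

As a function of phase, $K$ is unchanged when the circuit is slowed.

### Complex Spikes and High Harmonics

Introduce the four complex voltages

$$w_\alpha^\pm=V_\alpha/\tau_\alpha\pm i\pi r_\alpha,$$

and let $|\operatorname{Im}t|<\sigma$ be the widest strip in which all four are holomorphic. We say that one of them *fires* at a point of the line $\operatorname{Im}t=-\sigma$ if it is unbounded near that point. Such a point $t_j$ is a *complex spike*. Set

$$m_{\alpha j}=\mathbf 1(w_\alpha^+\text{ fires at }t_j)-\mathbf 1(w_\alpha^-\text{ fires at }t_j).$$

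**Theorem 1.** *For every rhythm, $\sigma$ is finite and there are finitely many complex spikes $t_1,\dots,t_N$ per period, with $N\ge1$. A complex voltage that fires at $t_j$ equals $-1/(t-t_j)+O(1)$ there. As $n\to+\infty$,*

$$2\pi\,\hat r_\alpha(n)=\sum_jm_{\alpha j}e^{-int_j}+o(e^{-n\sigma}),\tag{2}$$

$$2\pi n^4\hat K(n)=\sum_jB_je^{-int_j}+o(e^{-n\sigma}).\tag{3}$$

*If neither $w_E^+$ nor $w_E^-$ fires, then also*

$$2\pi(in)^3\hat r_E(n)=\sum_jA_je^{-int_j}+o(e^{-n\sigma}).\tag{4}$$

*The constants $A_j$ and $B_j$ are given in (16).*

The prefactors in (2) are $0$ or $\pm1$, whatever the parameters. A term with prefactor $1$ is what one would obtain if every neuron fired exactly once at the time $t_j$.

We call a rhythm **$E$-sharp** if it has one complex spike $t_*$ per period, at which exactly one complex voltage fires, and that voltage is pyramidal. We define **$I$-sharp** in the same way. In these cases we drop the index $j$. Every other rhythm has a tie, with two firings at exactly the same distance from the real axis.

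For tall volleys the class can be read from the real firing rates. Call a rhythm *$\Lambda$-bounded* if $\tau_\alpha^{\pm1}$, $\tau_s^{\pm1}$, $|\eta_\alpha|$, $\Delta_\alpha$, $J_{\alpha\beta}$, $G_\alpha$ and the mean rates are all at most $\Lambda$. The heterogeneities may be arbitrarily small.

**Proposition 2.** *For each $\Lambda$ there is a constant $C$ with the following properties for all $\Lambda$-bounded rhythms.*

*(i) Let $r^*=\max_{\alpha,\,t\in\mathbb R}r_\alpha(t)$ be at least $C$. Suppose that only population $\alpha$ exceeds $r^*-1$, and that it does so on one interval per period. Then the rhythm is $\alpha$-sharp, and $|\pi r^*-1/\sigma|\le C\sigma$.*

*(ii) For every $n\ge1$, we have $n^4|\hat K(n)|\le C\|Z\|$, where $\|Z\|$ is the maximum of $|Z|$ over real times.*

### Phase equation

Take two normalized rhythms, with pyramidal rates $r_1,r_2$ and sensitivities $K_1,K_2$. Slow the first by $p$ and the second by $q$, where $p$ and $q$ are coprime. Circuit 2 then completes $p$ cycles while circuit 1 completes $q$. Couple them with delay $d$, and allow a detuning of order $\varepsilon$.

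Write their phases as $(t+\theta_1)/p$ and $(t+\theta_2)/q$. To first order in $\varepsilon$, the time lag $\theta=\theta_2-\theta_1$ satisfies

$$\theta'=\varepsilon\,\mathcal G(\theta),\qquad \mathcal G(\theta)=\nu+H_2(-\theta-d)-H_1(\theta-d).\tag{5}$$

The constant $\nu$ collects the detuning and the mean inputs. The real functions $H_1,H_2$ have period $2\pi$ and mean zero, and for $k\ge1$,

$$\hat H_1(k)=\frac pq\,\overline{\hat K_1(kp)}\,\hat r_2(kq),\qquad \hat H_2(k)=\frac qp\,\overline{\hat K_2(kq)}\,\hat r_1(kp).\tag{6}$$

All our statements about locking concern this phase equation. A locked state is a zero of $\mathcal G$ modulo $2\pi$. Put $b_1=H_1'(\theta-d)$ and $b_2=H_2'(-\theta-d)$, so that the state is stable when $b_1+b_2>0$.

A small pulse that would shift circuit $j$ alone by a given time shifts the locked pair by $W_j$ times as much, where

$$W_1=\frac{b_2}{b_1+b_2},\qquad W_2=\frac{b_1}{b_1+b_2}.\tag{7}$$

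Thus the weak-coupling limit of the global PRC of [4] is $W_j$ times the mPRC of the stimulated circuit, both measured in units of time. We measure directionality by $|W_1/W_2|$.

By (6), the fundamental harmonics of the two interactions have the ratio

$$\frac{|\hat H_2(1)|}{|\hat H_1(1)|}=\frac{D_1(p)}{D_2(q)},\qquad D(n)=\frac{|\hat r_E(n)|}{n^2|\hat K(n)|},$$

whenever these quotients are defined. The index $D$ belongs to a single circuit, and its exponential factors cancel. Theorem 1 gives

$$\frac{D(n)}{n^2}\to\frac1{|B|}\in(0,\infty]\quad(E\text{-sharp}),\qquad nD(n)\to\frac{|A|}{|B|}\quad(I\text{-sharp},\ B\ne0).$$

A quadratic lower bound also holds at finite order when the pyramidal volley is narrow. If $\ell$ is the mean distance of the pyramidal spike phases from some fixed phase, then $|\hat r_E(n)|\ge\hat r_E(0)(1-n\ell)$. For a $\Lambda$-bounded rhythm, Proposition 2(ii) therefore gives

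$$D(n)\ge\frac{\hat r_E(0)}{2C\|Z\|}\,n^2\qquad\text{for }1\le n\le\frac1{2\ell}.$$

### Locking modes and directionality

**Theorem 3.** *Fix two normalized rhythms, their coupling weights, and $\kappa\in(0,1)$. Consider one of the following cases.*

| | Order | Circuit 1 | Circuit 2 | Driver | $\chi$ |
|---|---|---|---|---|---|
| (a) | $q=1$, $p$ large | $E$-sharp | $\hat K_2(1)\ne0$ | 1 (slow) | $p^2$ |
| (b) | $q=1$, $p$ large | $I$-sharp, $B\ne0$ | $\hat r_2(1)\ne0$ | 2 (fast) | $p$ |
| (c) | $p,q$ both large | $E$-sharp | $I$-sharp, $B\ne0$ | 1 | $p^2q$ |

*Call the other circuit the receiver, and put $L=2|\hat H_{\rm receiver}(1)|$. Then $L>0$, and locked states exist exactly for $\nu$ in an interval with endpoints $\pm L(1+o(1))$.*

*For every delay $d\ge0$ and every $|\nu|\le\kappa L$, there is exactly one stable locked state, and*

$$|W_{\rm driver}|\ \ge\ c\,\chi\,|W_{\rm receiver}|.\tag{8}$$

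*Neither $c>0$ nor the required size of $p,q$ depends on $d$ or $\nu$.*

Since $W_1+W_2=1$, a time shift of the driver is transmitted almost in full, while a shift of the receiver is almost erased. In case (c), the $E$-sharp circuit is the driver whether it is the slower or the faster one. In case (a), the locking range is

$$L\sim\frac{|\hat K_2(1)|}{\pi p}\,e^{-p\sigma_1},$$

so to leading order it depends on the slow circuit only through $\sigma_1$.

### Circuits that attain the bounds

**Theorem 4.** *There are an $E$-sharp and an $I$-sharp PING rhythm, both with $J_{EE}=J_{II}=0$, with the following properties. For each, $\hat r_E(1)$, $\hat K(1)$ and $B$ are nonzero for all but at most two ratios $G_E:G_I$. For the $I$-sharp rhythm, $A\ne0$.*

*Outside those ratios, these rhythms realize all three cases of Theorem 3. In each case and at every sufficiently large order, some delay and some $\nu=o(L)$ give*

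$$|W_{\rm driver}|\le C\chi\,|W_{\rm receiver}|,$$

*with $C$ independent of $p,q$. Hence none of the rates in (8) can be improved.*

## Discussion

For identical circuits, each symmetry-broken state has a mirror image in which $W_1$ and $W_2$ are exchanged. This makes the directionality found in [4] reversible. Theorem 3 limits how far that picture extends. Under its hypotheses there is no second stable state to switch to, and changing the delay moves the lag without changing the driver.

The exponents have a simple origin. At high frequency the sensitivity $K$ is four powers of $n$ smaller than the rate of the population carrying the complex spike. In $p:1$ locking the fast circuit recovers two powers, because it sends $p$ times as many volleys and each one shifts the slow circuit by a time $p$ times longer. If the spike is pyramidal, the slow circuit still wins by $p^2$. If it is interneuronal, it reaches the projecting cells only through a synapse and the pyramidal response. This costs three more powers and reverses the outcome. The same count agrees with the known inverse-square frequency response of quadratic neurons [16].

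The results have several limits. They concern the first-order phase equation, so the coupling must be weak in a sense that depends on $p$, $q$ and $d$. The locking ranges eventually become exponentially narrow, and we do not estimate the order at which Theorem 3 begins to apply. Ties are covered by Theorem 1 but not by Theorem 3. We have not determined the class of the particular parameter sets simulated in [4]. Finally, the proofs use Lorentzian heterogeneity and exponential synapses, and other choices may give other exponents.

## Method

### Complex Form

Put

$$h_\alpha=\frac{s_{\alpha E}-s_{\alpha I}}{\tau_\alpha},\qquad U_\alpha^\pm=\frac{\eta_\alpha\pm i\Delta_\alpha}{\tau_\alpha^2}+h_\alpha,$$

and let $c_{\alpha E}=J_{\alpha E}/(\tau_\alpha\tau_s)$ and $c_{\alpha I}=-J_{\alpha I}/(\tau_\alpha\tau_s)$. We omit indices in formulas that hold for all four complex voltages. System (1) gives

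$$w'=w^2+U,\qquad h_\alpha'=-\frac{h_\alpha}{\tau_s}+\sum_\beta c_{\alpha\beta}r_\beta,\qquad r_\alpha=\frac{w_\alpha^+-w_\alpha^-}{2\pi i}.\tag{9}$$

The two remaining synaptic variables are stable filters that do not act on (9), so (9) determines the phase.

Let $\zeta_\alpha^\pm$ and $Y_\alpha$ be the mPRC components dual to $w_\alpha^\pm$ and $h_\alpha$. Define

$$P_\alpha=\zeta_\alpha^++\zeta_\alpha^-,\qquad f_\alpha=\sum_\beta c_{\beta\alpha}Y_\beta,\qquad g_\alpha^\pm=\pm\frac{f_\alpha}{2\pi i}.$$

The adjoint system and the sensitivity are

$$\zeta'=-2w\zeta-g,\qquad Y_\alpha'=\frac{Y_\alpha}{\tau_s}-P_\alpha,\qquad K=\sum_\alpha\frac{G_\alpha Y_\alpha}{\tau_\alpha\tau_s}.\tag{10}$$

Differentiating the first equation twice with (9) gives

$$\zeta''=2w^2\zeta-2U\zeta+2wg-g',\qquad \zeta'''=-4U\zeta'-2U'\zeta+2wg'-g''.$$

This is a forced form of the classical third-order equation for squares of solutions of Hill's equation. On adding the two signs, $g''$ cancels:

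$$P_\alpha'''=2r_\alpha f_\alpha'-2h_\alpha'P_\alpha-4\sum_\pm U_\alpha^\pm(\zeta_\alpha^\pm)'.\tag{11}$$

### Complex Spikes

*A bound in the strip.* For $0\le y<\sigma$, let $M(y)$ be the maximum of the four $|w|$ over $|\operatorname{Im}t|\le y$. By periodicity,

$$h_\alpha(t)=\int_0^\infty e^{-s/\tau_s}\sum_\beta c_{\alpha\beta}\,r_\beta(t-s)\,ds.\tag{12}$$

Hence $h$ is holomorphic in the strip, and $|U|\le C(1+M(y))$ for $|\operatorname{Im}t|\le y$. Choose $M_0$ so that $C(1+M)\le M^2/2$ whenever $M\ge M_0$. It depends only on bounds for the parameters.

Suppose that $M=M(y)\ge M_0$ and $y+8/M<\sigma$. At a point where the maximum is attained, (9) and Cauchy's estimate give

$$M^2\le\frac M4\,M\!\left(y+\frac4M\right)+\frac{M^2}2,$$

so $M(y+4/M)\ge2M$. Repeat this step. The maximum at least doubles each time, while the increments of $y$ sum to at most $8/M$. This contradicts the finiteness of $M(y+8/M)$. Therefore

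$$M(y)\le\max\left\{M_0,\frac8{\sigma-y}\right\}.\tag{13}$$

If $\sigma$ were infinite, the voltages would be bounded entire functions, and the orbit would be constant. Thus $\sigma<\infty$.

*The boundary.* We now work in the half-strip $-\sigma<\operatorname{Im}t\le0$. Integrating the equation for $h$ along vertical lines and using (13) gives

$$|U(x-iy)|\le C+C\log\frac\sigma{\sigma-y},$$

which is integrable up to $y=\sigma$.

For each voltage put $\psi(t)=\exp(-\int_0^tw)$. It has no zeros in the open strip and satisfies

$$\psi''=-U\psi,\qquad w=-\psi'/\psi.$$

By Gronwall's inequality on vertical lines, $|\psi|+|\psi'|$ is bounded above and away from zero when $\operatorname{Re}t$ is bounded. The pair $(\psi,\psi')(x-iy)$ also converges as $y\to\sigma$, locally uniformly in $x$. So $\psi$ is $C^1$ on the closed half-strip, with $\psi'\ne0$ at every zero. Its zeros are therefore isolated, and they are exactly the points where $w$ fires. This proves that $N$ is finite.

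If no $\psi$ had a zero, then $w$ and $h$ would be bounded in the half-strip, and by conjugation in the whole strip. The existence theorem for the polynomial system (9) would extend them to a wider strip. Hence $N\ge1$.

*Local form.* Let $\rho(t)$ be the distance to the complex spikes and $\rho_\psi(t)$ the distance to the zeros of $\psi$, both capped at $1$. For bounded $\operatorname{Re}t$,

$$C^{-1}\rho_\psi\le|\psi|\le C\rho_\psi,\qquad|\psi'|\le C.\tag{14}$$

If $s$ lies on the vertical segment from $\operatorname{Re}t$ down to $t$, then $|s-t_j|^2\ge|t-t_j|^2+|s-t|^2$. On this segment we consequently have

$$\rho_\psi(s)\ge\rho_\psi(t),\qquad\int\frac{|ds|}{\rho_\psi(s)}\le C\log\frac2{\rho(t)},\qquad\int\frac{|ds|}{\rho_\psi(s)^2}\le\frac C{\rho_\psi(t)}.\tag{15}$$

Write $O(\log)$ for $O(\log(2/\rho(t)))$. Since $|w|\le C/\rho_\psi$, equations (9) and (15) give $h=O(\log)$. Near a zero $t_j$ of $\psi$, the function $\psi''=-U\psi$ is then bounded. Taylor's formula yields $w=-1/(t-t_j)+O(1)$.

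### Phase Response Curve

The adjoint system is linear, so its solution is holomorphic in the strip. From (10) we have $(\zeta/\psi^2)'=-g/\psi^2$. With $x=\operatorname{Re}t$, this gives

$$\zeta(t)=\frac{\psi(t)^2}{\psi(x)^2}\,\zeta(x)-\int_x^t\frac{\psi(t)^2}{\psi(s)^2}\,g(s)\,ds.$$

The quotients are bounded, by (14) and (15). Gronwall's inequality, applied to these formulas together with the equations for $Y$, shows that all $\zeta$ and $Y$ are bounded in the half-strip.

The last estimate in (15) now gives $|\zeta|\le C\rho_\psi$, so $w\zeta$ is bounded. By (10), $\zeta'$, $Y'$ and $Y''$ are bounded too. In particular $P_\alpha$, $Y_\alpha'$ and $f_\alpha'$ are Lipschitz up to the boundary, and have values at the complex spikes.

### High Harmonics

We use Darboux's method. Let $F$ be periodic and holomorphic in the half-strip, and bounded away from the spikes. Say that it has *mass* $F_j$ at $t_j$ if

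$$F(t)=-\frac{F_j}{2\pi i\,(t-t_j)}+O(\log)\quad\text{near }t_j.$$

Subtract $\sum_jF_j/[2\pi(1-e^{i(t-t_j)})]$ from $F$. The remainder $\mathcal E$ is $O(\log)$, so its $L^2$ norms over one period on horizontal lines are uniformly bounded. Parseval's identity gives $\sum_n|\hat{\mathcal E}(n)|^2e^{2n\sigma}<\infty$. Therefore

$$2\pi\hat F(n)=\sum_jF_je^{-int_j}+o(e^{-n\sigma}).$$

The rate $r_\alpha$ has masses $m_{\alpha j}$, which proves (2). By (9), $h_\alpha'$ has masses $\mu_{\alpha j}=\sum_\beta c_{\alpha\beta}m_{\beta j}$.

The last term of (11) is $O(\log)$, so $P_\alpha'''$ has masses $2m_{\alpha j}f_\alpha'(t_j)-2\mu_{\alpha j}P_\alpha(t_j)$. Its $n$-th Fourier coefficient is $(in)^3(\tau_s^{-1}-in)\hat Y_\alpha(n)$, and the factor in front is asymptotic to $-n^4$. This proves (3).

Finally, suppose that $w_E^\pm$ are bounded, and put $v=V_E/\tau_E$. Then $r_E'=\Delta_E/(\pi\tau_E^2)+2r_Ev$ is bounded, so $r_E$ is Lipschitz. Moreover $v'$ and $r_E''$ are $O(\log)$, and $v''=h_E'+O(\log)$. Hence $r_E'''=2r_Eh_E'+O(\log)$, which proves (4). The constants are

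$$A_j=2\mu_{Ej}\,r_E(t_j),\qquad B_j=\sum_\alpha\frac{2G_\alpha}{\tau_\alpha\tau_s}\Big(\mu_{\alpha j}P_\alpha(t_j)-m_{\alpha j}f_\alpha'(t_j)\Big).\tag{16}$$

This completes the proof of Theorem 1. ∎

### Tall Volleys

We prove Proposition 2. All constants here depend only on $\Lambda$. The rates are positive and have bounded means. By (12) and (9), on the real axis,

$$|U|\le C,\qquad\int_0^{2\pi}\big(r_\alpha+|h_\alpha'|\big)\,dt\le C.$$

*Part (i).* For large $r^*$, (13) gives $\sigma\le8/(\pi r^*)$ and then $M(y)\le8/(\sigma-y)$. As before, $|U(x\pm iy)|\le C+C\log(\sigma/(\sigma-y))$.

Fix a real $x$ and consider the box $|\operatorname{Re}t-x|\le2\sigma$, $|\operatorname{Im}t|\le\sigma$. Each point of the box is reached from $x$ by a horizontal and then a vertical segment, along which $\int|U||dt|\le C\sigma$. Normalize $\psi(x)=1$. Since $\sigma|w(x)|\le8$, integrating $\psi''=-U\psi$ gives, throughout the box,

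$$\psi'(t)=-w(x)+O(\sigma),\qquad\psi(t)=1-w(x)(t-x)+O(\sigma^2).\tag{17}$$

The function $\psi$ has no zero in $|t-x|<\sigma$, so Rouché's theorem gives $\sigma|w(x)|\le1+O(\sigma^2)$. Thus $\pi r^*\le1/\sigma+O(\sigma)$.

If $w$ fires at $x-i\sigma$, then (17) gives $w(x)=i/\sigma+O(\sigma)$. Its imaginary part is positive, so $w=w_\beta^+$ for some $\beta$, and $\pi r_\beta(x)=1/\sigma+O(\sigma)$. It follows that $\pi r^*=1/\sigma+O(\sigma)$ and $r_\beta(x)>r^*-1$. Hence $\beta=\alpha$, and $x$ belongs to the interval in the hypothesis.

By (17), $|w(x\pm2\sigma)|\le1/(2\sigma)$, so that interval lies within $(x-2\sigma,x+2\sigma)$. Also $\psi'=-i/\sigma+O(\sigma)$ on the convex box, so $\psi$ is injective there. There is therefore only one spike per period.

*Part (ii).* We first show that $|w\zeta|\le C\|Z\|$ on the real axis. Choose $L_0\ge1$ with $|U|\le L_0^2/4$. Only times $t_0$ with $|w(t_0)|>L_0$ need attention.

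The function $u=1/w$ satisfies $u'=-1-Uu^2$. Run time from $t_0$ backward if $\operatorname{Re}u(t_0)\ge0$, and forward otherwise. While $|u|\le1/L_0$ we have $|u'+1|\le1/4$, so

$$|u(t)|\ge\tfrac34\sqrt{|u(t_0)|^2+(t-t_0)^2}.$$

Thus $|u|$ reaches $1/L_0$ within time $4/(3L_0)$. Integrate the identity

$$(w^2\zeta)'=2Uu\,(w^2\zeta)-w^2g$$

from that moment to $t_0$. On this interval $|2Uu|\le L_0/2$ and $\int|w|^2\le C|w(t_0)|$. We obtain $|w^2\zeta|(t_0)\le C\|Z\|(L_0^2+|w(t_0)|)$, and division by $|w(t_0)|$ gives the claim.

Now (10) gives $|\zeta'|,|f_\alpha'|\le C\|Z\|$, and (11) gives $\int_0^{2\pi}|P_\alpha'''|\le C\|Z\|$. Since $|\hat Y_\alpha(n)|\le|\hat P_\alpha(n)|/n$, the bound on $\hat K(n)$ follows. ∎

### Phase Equation

Circuit 1 receives the rate $q^{-1}r_2((t-d+\theta_2)/q)$. This contributes

$$\varepsilon\,\frac pq\,K_1\!\left(\frac{t+\theta_1}p\right)r_2\!\left(\frac{t-d+\theta_2}q\right)$$

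to $\theta_1'$. Averaging retains the pairs of harmonics $(-kp,kq)$, as in [8]. The same calculation for circuit 2 gives (5) and (6).

Near a locked state, deviations obey $\delta\theta_1'=\varepsilon b_1(\delta\theta_2-\delta\theta_1)$ and $\delta\theta_2'=\varepsilon b_2(\delta\theta_1-\delta\theta_2)$. The quantity $b_2\delta\theta_1+b_1\delta\theta_2$ is conserved, which gives (7), as in [11,12].

*Proof of Theorem 3.* Define $x$ and $S$ as follows.

| Case | $x$ | $S$ | $S/\chi$ |
|---|---|---|---|
| (a) | $e^{-p\sigma_1}$ | $p^{-1}$ | $p^{-3}$ |
| (b) | $e^{-p\sigma_1}$ | $p^{-3}$ | $p^{-4}$ |
| (c) | $e^{-p\sigma_1-q\sigma_2}$ | $p^{-1}q^{-3}$ | $p^{-3}q^{-4}$ |

Substituting (2)–(4) into (6) gives, for all $k\ge1$,

$$|\hat H_{\rm receiver}(k)|\le CSx^k,\qquad|\hat H_{\rm driver}(k)|\le CSx^k/\chi.$$

The hypotheses also give $L\ge cSx$ at large order. Since $x\to0$, summing these bounds shows that $H_{\rm receiver}$ is a sinusoid of amplitude $L$, up to an error $O(xL)$ in $C^1$. It also shows that $\|H_{\rm driver}\|_{C^1}\le CL/\chi$.

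The delay only translates these functions. Uniformly in $d$, therefore,

$$\mathcal G(\theta)=\nu+L\cos(\theta+\theta_0(d))+o(L)\quad\text{in }C^1.$$

This gives the locking range. For $|\nu|\le\kappa L$ there are exactly two zeros. One is stable, and there

$$b_1+b_2=-\mathcal G'\ge L\big(\sqrt{1-\kappa^2}-o(1)\big).$$

Hence $|W_{\rm receiver}|=|b_{\rm driver}|/(b_1+b_2)\le C/\chi$. Since $W_{\rm driver}=1-W_{\rm receiver}$, (8) follows. ∎

### PING Examples

*The rhythms.* For small $\delta>0$, take

$$\tau_E=\tau_I=\tau_s=1,\quad J_{EE}=J_{II}=0,\quad J_{EI}=J_{IE}=4\pi\delta,\quad\eta_\alpha+i\Delta_\alpha=\tfrac14+\delta\xi_\alpha.$$

Below, $\beta$ denotes the population other than $\alpha$. Put $h_\alpha=\delta k_\alpha$ and $z_\alpha=(w_\alpha^+-i/2)/(w_\alpha^++i/2)$. Then

$$z_\alpha'=iz_\alpha-i\delta(\xi_\alpha+k_\alpha)(1-z_\alpha)^2,\qquad r_\alpha=\frac{1-|z_\alpha|^2}{2\pi|1-z_\alpha|^2},$$

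with $k_E'=-k_E-4\pi r_I$ and $k_I'=-k_I+4\pi r_E$.

At $\delta=0$ the $z_\alpha$ rotate uniformly. The periodic solution $k_I$ has mean $2$ and first harmonic $(1-i)z_E(0)$. The solution $k_E$ has mean $-2$ and first harmonic $-(1-i)z_I(0)$. Writing $z_E=b_Ee^{it}$ and $z_I=-ib_Ie^{it}$, we obtain the averaged system

$$\delta^{-1}b_\alpha'=\gamma_\alpha b_\alpha+(1-i)b_\beta-(1+i)\bar b_\beta b_\alpha^2,\tag{18}$$

where $\gamma_E=2i(\xi_E-2)$ and $\gamma_I=2i(\xi_I+2)$. This is a phase-lagged version of the excitatory-inhibitory Kuramoto model of [17].

Given $R_E,R_I\in(0,1)$, choose the $\xi_\alpha$ so that

$$\gamma_\alpha=-\frac{R_\beta}{R_\alpha}\big[(1-i)-(1+i)R_\alpha^2\big].$$

Then $\operatorname{Im}\xi_\alpha=-\tfrac12\operatorname{Re}\gamma_\alpha>0$, so $\Delta_\alpha>0$. The point $(R_E,R_I)$ and its rotations are equilibria of (18).

When $R_E=R_I=R$, the linearization acts on the sum $u$ and the difference $v$ of the deviations by

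$$u\mapsto-(1+i)R^2(u+\bar u),\qquad v\mapsto-\big[2(1-i)+(1+i)R^2\big]v+(1+i)R^2\bar v.$$

The first map has eigenvalues $0$ and $-2R^2$. The second has trace $-2(2+R^2)$ and determinant $8$. The equilibrium is thus linearly stable modulo rotation, and remains so for nearby $R_E,R_I$. Fix $R_E\ne R_I$ close to $1/2$, in either order.

On the section $z_E>0$, use the coordinates $X=(z_E,z_I)$ and the deviation $\tilde k$ of $k$ from the periodic solution at $\delta=0$. The return map has the form

$$(X,\tilde k)\mapsto\big(X+\delta F(X,\tilde k,\delta),\ e^{-2\pi}\tilde k+O(\delta)\big).$$

Here $F$ is smooth, and $F(X,0,0)$ is $2\pi$ times the right side of (18), taken modulo rotation. The implicit function theorem gives a fixed point for small $\delta$. Two of its multipliers tend to $e^{-2\pi}$. The others are $1+2\pi\delta\lambda+o(\delta)$, where $\lambda$ runs over the three stable eigenvalues.

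We have therefore obtained a rhythm of period $2\pi+O(\delta)$, which we normalize to $2\pi$. As $\delta\to0$, we have $z_\alpha\to a_\alpha e^{it}$ with $|a_\alpha|=R_\alpha$, and $c_{\beta\alpha}/\delta\to\pm4\pi$.

*The complex spikes.* Let $\sigma_0=-\log\max(R_E,R_I)$ and $\sigma'=\min(\sigma,\sigma_0+1)$. The bound (13) is uniform in $\delta$, and the $c_{\alpha\beta}$ are $O(\delta)$. Hence the vertical integrals of $|U-1/4|$ down to depth $\sigma'$ are $O(\delta)$.

By Gronwall's inequality, on the closed half-strip of that depth and for bounded $\operatorname{Re}t$, the functions $\psi_\alpha^+$ and $\psi_\alpha^-$ differ by $o(1)$ in $C^1$ from nonzero multiples of

$$e^{-it/2}(1-a_\alpha e^{it})\qquad\text{and}\qquad e^{it/2}(1-\bar a_\alpha e^{-it}).$$

The zeros of these limits nearest the real axis in the lower half-plane lie at depth $\sigma_0$. The actual $\psi$ have no interior zeros, so Hurwitz's theorem gives $\limsup\sigma\le\sigma_0$. Some $\psi$ has a boundary zero, so $\liminf\sigma\ge\sigma_0$.

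Only one limit vanishes at depth $\sigma_0$, namely that of $\psi_\alpha^+$ with $R_\alpha>R_\beta$. It has one simple zero $t^0$ per period. By $C^1$ closeness, $\psi_\alpha^+$ is injective near $t^0$. Thus for small $\delta$ the rhythm is $\alpha$-sharp, with $m_\alpha=1$ and $t_*\to t^0$. The constants in (14) and (15) are uniform in $\delta$.

*The coefficients.* Rescale the mPRC by a positive factor so that the maximum of the four $|\zeta|$ on the real axis is $1$. This does not affect which coefficients vanish. The Lipschitz bounds on $\zeta$, $Y$ and $Y'$ are then uniform in $\delta$. Along any sequence $\delta\to0$, we can pass to a subsequence on which these functions converge, together with their values at $t_*$.

On the real axis, for either population, $Q_\alpha=\zeta_\alpha^+/(1-z_\alpha)^2$ satisfies

$$Q_\alpha'=(-i+O(\delta))Q_\alpha-\frac{c_{\beta\alpha}Y_\beta}{2\pi i(1-z_\alpha)^2}.\tag{19}$$

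Its limit is $C_\alpha e^{-it}$, and $C_E,C_I$ are not both zero. By (10), the limit $Y_\alpha^0$ is a real trigonometric polynomial of degree at most one, with

$$\hat Y_\alpha^0(1)=\frac{\bar C_\alpha+C_\alpha a_\alpha^2}{1-i}.$$

Since $|a_\alpha|<1$, this vanishes only if $C_\alpha=0$.

Suppose that $C_\alpha=0$. Multiply (19) by $e^{it}$, integrate over a period, divide by $\delta$ and pass to the limit. We find

$$0=\int_0^{2\pi}\frac{e^{it}\,Y_\beta^0(t)}{(1-a_\alpha e^{it})^2}\,dt=2\pi\hat Y_\beta^0(-1).$$

Then $C_\beta=0$ as well, a contradiction. So both $\hat Y_\alpha^0(1)$ are nonzero. Each $(Y_\alpha^0)'$ is a nonzero real sinusoid of mean zero, which has only real zeros. Since the sequence was arbitrary, $\hat Y_\alpha(1)$ and $Y_\alpha'(t_*)$ are nonzero for both populations and all small $\delta$.

Let $\alpha$ now be the population that fires. Then $\mu_\alpha=0$, and by (16) the coefficient of $G_\alpha$ in $B$ is

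$$-\frac{2c_{\beta\alpha}Y_\beta'(t_*)}{\tau_\alpha\tau_s}\ne0.$$

Thus $B$ and $\hat K(1)$ are nonzero linear forms in $(G_E,G_I)$, and each vanishes for at most one ratio. Also $\hat r_E(1)\to a_E/2\pi\ne0$. In the $I$-sharp case, $A=2c_{EI}r_E(t_*)$ is nonzero because

$$r_E(t_*)\to\frac{1-R_E^2}{2\pi(1-a_Ee^{it^0})(1-\bar a_Ee^{-it^0})}\ne0.$$

*Attaining the bounds.* With these coefficients nonzero, Theorem 1 and (6) give $|\hat H_{\rm driver}(1)|\ge cL/\chi$ in all three cases. Hence $|H_{\rm driver}'|\ge cL/\chi$ at some point.

The arguments $\theta-d$ and $-\theta-d$ can be prescribed independently modulo $2\pi$, with $d\ge0$. Place the argument of $H_{\rm driver}$ at that point. Place the argument of $H_{\rm receiver}$ at the upward zero of its fundamental harmonic. Choose $\nu$ so that $\mathcal G(\theta)=0$. Then $\nu=o(L)$ and $b_1+b_2=L(1+o(1))$, so this is the stable state, and $|W_{\rm receiver}|\ge c'/\chi$. This proves Theorem 4. ∎

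## References

1. P. Fries. A mechanism for cognitive dynamics: neuronal communication through neuronal coherence. *Trends Cogn. Sci.* 9 (2005).
2. D. Battaglia, A. Witt, F. Wolf, T. Geisel. Dynamic effective connectivity of inter-areal brain circuits. *PLoS Comput. Biol.* 8 (2012).
3. C. Kirst, M. Timme, D. Battaglia. Dynamic information routing in complex networks. *Nat. Commun.* 7 (2016).
4. G. Dumont, B. Gutkin. Macroscopic phase resetting-curves determine oscillatory coherence and signal transfer in inter-coupled neural circuits. arXiv:1812.03455; *PLoS Comput. Biol.* 15 (2019).
5. E. Montbrió, D. Pazó, A. Roxin. Macroscopic description for networks of spiking neurons. *Phys. Rev. X* 5 (2015).
6. A. Ceni, S. Olmi, A. Torcini, D. Angulo-Garcia. Cross frequency coupling in next generation inhibitory neural mass models. arXiv:1908.07954; *Chaos* 30 (2020).
7. D. Reyner-Parra, G. Huguet. Phase-locking patterns underlying effective communication in exact firing rate models of neural networks. *PLoS Comput. Biol.* 18 (2022).
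8. G. B. Ermentrout. n:m phase-locking of weakly coupled oscillators. *J. Math. Biol.* 12 (1981).
9. A. Zlotnik, J.-S. Li. Optimal subharmonic entrainment. arXiv:1401.1863.
10. M. V. Bartuccelli, J. H. B. Deane, G. Gentile, F. Schilder. Arnold tongues for a resonant injection-locked frequency divider: analytical and numerical results. arXiv:0910.0752.
11. T.-W. Ko, G. B. Ermentrout. Phase-response curves of coupled oscillators. *Phys. Rev. E* 79 (2009).
12. H. Kori, Y. Kawamura, H. Nakao, K. Arai, Y. Kuramoto. Collective-phase description of coupled oscillators with general network structure. *Phys. Rev. E* 80 (2009).
13. F. P. Maiale. Predicting phase memory and slow relaxation in synchronized networks. arXiv:2611.41024.
14. U. Frisch, R. Morf. Intermittency in nonlinear dynamics and singularities at complex times. *Phys. Rev. A* 23 (1981).
15. D. Viswanath, S. Şahutoğlu. Complex singularities and the Lorenz attractor. arXiv:0901.4968; *SIAM Rev.* 52 (2010).
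16. N. Fourcaud-Trocmé, D. Hansel, C. van Vreeswijk, N. Brunel. How spike generation mechanisms determine the neuronal response to fluctuating inputs. *J. Neurosci.* 23 (2003).
17. E. Montbrió, D. Pazó. Kuramoto model for excitation-inhibition-based oscillations. *Phys. Rev. Lett.* 120 (2018).
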